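# Stable Sparse Solutions in Polynomial Time from Any Number $m\ge 2k$ of Designed Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2k\le m<n$ and $\Gamma=(m+1)/(m-2k+1)$, and fix $\eta\in(0,1]$. We construct an explicit $m\times n$ matrix and a polynomial-time decoder that recovers every $k$-sparse real vector with noise amplification $K$, where $\log K=O(\Gamma^{1+\eta}\log^6 n)$. The standard bound for a Gaussian matrix decoded by exhaustive search is $O(\Gamma\log n)$. For all $q\le 1/\log K$, the decoder satisfies the error estimate of nonconvex $\ell_q$ minimization. Its constant, in $q$-th power form, is within a factor $9$ of the best possible for any matrix and any decoder.

## 1 Introduction

A central task of compressed sensing is to find a $k$-sparse vector $x\in\mathbb R^n$ from data $b\approx\Phi x$, where $\Phi$ is an $m\times n$ matrix with $m<n$. Uniqueness for all such $x$ requires $m\ge 2k$. We ask how stably an efficient algorithm can work when $m$ is close to this limit.

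We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_0$ for the number of nonzero entries, and $\sigma_k(x)_q=\min\{\|x-z\|_q:\|z\|_0\le k\}$. Logarithms are to base $2$. Running times are in the bit model, so the data $b$ are rational. Any rounding of the data counts as noise.

**Definition 1** *Let $\|\Phi\|\le1$. A decoder $\Delta$ is $K$-stable of order $k$ if, for all $x\in\mathbb R^n$ and $b\in\mathbb Q^m$,*
$$\|x-\Delta(b)\|\le K\big(\sigma_k(x)_2+\|\Phi x-b\|\big).\tag{1}$$

Thus $\log K$ is the number of bits of precision lost in decoding. A much studied decoder takes a minimizer $x^q$ of
$$\min\{\|z\|_q^q:\ \Phi z=b\},\qquad 0<q\le1.\tag{2}$$
Lai and Liu [11] proved the following in terms of the restricted isometry constant $\delta_{2k}$. We state it for the best $k$-term approximation, which their proof covers.

**Theorem 1 (Lai and Liu)** *If $\delta_{2k}<1/2$, then for all sufficiently small $q$, every solution $x$ of $\Phi x=b$ satisfies $\|x-x^q\|_q\le C_q\,\sigma_k(x)_q$.*

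Sun [14] showed that $\delta_{2k}<1$ suffices, so small exponents reach the limit $m=2k$. As Lai and Liu point out, the gain rests on the assumption that (2) can be computed. For $q<1$ the problem is NP-hard in general [10]. The known ways of decoding have the following limitations.

* Recovery of all $k$-sparse vectors by $\ell_1$ minimization needs on the order of $k\log(n/k)$ equations [8, Lemma 2.4].
* Prony's method uses $2k$ equations and is efficient. Its Vandermonde systems are exponentially ill-conditioned in $k$ on clustered supports [6].
* Spatial coupling [7] and the SHO-FA algorithm [1] are efficient and robust with $O(k)$ equations. Their guarantees concern one signal at a time, and [7] assumes a known limiting distribution of the entries.
* For a normalized Gaussian matrix, the tail estimates of [5] and a union bound over supports give $\log K=O(\Gamma\log n)$, where
$$\Gamma=\frac{m+1}{m-2k+1}.$$
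The decoder in this case is an exhaustive search.

Our main result comes close to the last bound with an explicit matrix and a polynomial-time decoder, whatever the redundancy $m-2k$.

**Theorem 2** *Let $k\ge1$, $2k\le m<n$ and $0<\eta\le1$. One can construct, deterministically and in polynomial time, a rational $m\times n$ matrix $\Phi$ with $\|\Phi\|\le 1$ that has the following properties. There are a number $K\ge2$ with*
$$\log K\le C\,\Gamma^{1+\eta}\log^6n,$$
*where $C$ is absolute, and a deterministic decoder $\Delta$, running in time $n^{O(1/\eta)}$ times a polynomial in the bit length of $b$, such that:*

1. *$\Delta$ is $K$-stable of order $k$.*
2. *If $0<q\le1/\log K$, then every solution $x$ of $\Phi x=b$ satisfies*
$$\|x-\Delta(b)\|_q^q\le 9\,\Gamma\,\sigma_k(x)_q^q.\tag{3}$$
3. *If $0<q<1/(4\Gamma\log K)$ and $\Phi x=b$ has a $k$-sparse solution, then $\Delta(b)$ is that solution and is the unique minimizer of (2).*

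*Conversely, if an $m\times n$ matrix and any map $\Delta:\mathbb R^m\to\mathbb R^n$ satisfy (3) for some $q\in(0,1]$ and all $x$, with a constant $C'$ in place of $9\Gamma$, then $C'\ge\Gamma$.*

For example, $2k+\lceil k^a\rceil$ equations, with $0<a\le 1$, cost $O(k^{(1-a)(1+\eta)}\log^6n)$ bits of precision. A redundancy of $k/\operatorname{polylog}n$ costs polylogarithmically many bits. We know of no published polynomial-time decoder with such guarantees for all signals. We do not prove that the bound on $K$ is optimal; see Remark 4.1.

The matrix is built recursively from discrete cosine transforms and diagonal scalings. The scalings push the image of every sparse vector onto an initial segment of coordinates. The next transform therefore sees only unions of initial segments. With a suitable ordering of the Chebyshev nodes, Prony's method is well conditioned on such sets.

Several ingredients have classical sources. The ordering of the nodes is of Leja type [12]. Matrices that are invertible on unions of initial segments are known in coding theory as universally decodable matrices [9]. Nested inner codes come from generalized concatenation [3]. Our count of errors and erasures follows the pattern of the Berlekamp–Massey algorithm [2]. The support test in Lemma 3 is in the spirit of MUSIC [13], and the iteration in Lemma 4 is related to projection methods for unions of subspaces [4].

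Section 2 treats the Chebyshev systems, §3 gives the construction and proves Theorem 2, and §4 contains some remarks.

## 2 Preliminary Results

Fix a power of two $G\ge2$ and an integer $d\ge1$, and put
$$N=G^d,\qquad \kappa=2N^{4(G+2)\log N}.$$
Then $\kappa$ is a power of two, $\kappa\ge 20G$ and $\kappa\ge3N^{3/2}$. In this section $L\in\{G,G^2,\dots,N\}$ and $[L]=\{1,\dots,L\}$. For a vector $v$ and a real number $a$, the vectors $v_{\le a}$ and $v_{>a}$ consist of the entries with indices $\le a$ and $>a$. For an index set $X$, the vector $v_X$ agrees with $v$ on $X$ and vanishes elsewhere.

Let $T_j$ be the Chebyshev polynomials. For $P=\sum c_jT_j$ put $|P|=\sum|c_j|$. The identity $2T_iT_j=T_{i+j}+T_{|i-j|}$ gives $|PQ|\le|P|\,|Q|$.

Given nodes $\xi_1,\dots,\xi_L$ and $i\in X\subset[L]$, let $P_{X,i}$ be the Lagrange polynomial of degree $|X|-1$ that equals $1$ at $\xi_i$ and vanishes at the other nodes indexed by $X$.

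**Lemma 1** *In time polynomial in $N$, one can compute distinct rational nodes $\xi_1,\dots,\xi_L\in[-1,1]$ such that $|P_{X,i}|\le\kappa$ whenever $X$ is a union of at most $G+1$ intervals of integers and $i\in X$.*

**Proof.** We first use the exact zeros of $T_L$, ordered as follows. Start with the zero $0$ of $T_1$. Pass from the list for $T_j$ to the list for $T_{2j}=T_j\circ T_2$ by replacing each entry $\zeta$ with the two consecutive entries $\pm\sqrt{(1+\zeta)/2}$.

The nodes of a dyadic block $\{a2^s+1,\dots,(a+1)2^s\}$ are then the zeros of $T_{2^s}-c$, where $c$ is a zero of $T_{L/2^s}$. If $i$ lies outside the block, then $T_{2^s}(\xi_i)$ is a different zero of $T_{L/2^s}$. Distinct zeros of $T_j$ differ by at least $2\sin\frac\pi j\sin\frac\pi{2j}\ge4/j^2$. Hence
$$\left|\frac{T_{2^s}-c}{T_{2^s}(\xi_i)-c}\right|\le N^2.$$
The set $X\setminus\{i\}$ is a union of at most $G+2$ intervals, so it splits into at most $2(G+2)\log N$ dyadic blocks. The polynomial $P_{X,i}$ is the product of the corresponding quotients. Thus $|P_{X,i}|\le\kappa/2$.

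Now move each node by at most $1/(\kappa N^3)$ to a rational point of $[-1,1]$. Let $V=(T_j(\xi_i))_{0\le j<|X|,\,i\in X}$. The rows of $V^{-1}$ are the coefficient vectors of the $P_{X,i}$, so $V^{-1}$ had maximum absolute row sum at most $\kappa/2$. Since $|T_j'(t)|\le N^2$ on $[-1,1]$, the change in $V$ has maximum absolute row sum at most $1/\kappa$. By the Neumann series, the new $V$ is invertible and its inverse has maximum absolute row sum at most $\kappa$. The case $|X|=2$ shows that the nodes remain distinct. ■

With these nodes, define
$$M=M_L=L^{-1}\big(T_{j-1}(\xi_i)\big)_{j,i\in[L]},\qquad \Lambda_u(P)=\sum_iu_iP(\xi_i).$$
Then $\|M\|\le1$, and
$$\Lambda_u\Big(\sum_{j<r}c_jT_j\Big)=L\sum_{j<r}c_j(Mu)_{j+1}.\tag{4}$$

Divide $[L]$ into $G$ consecutive groups of length $L/G$. A *staircase* is a set $X\subset[L]$ that meets each group in an initial segment, possibly empty. We write $X_g$ for the length of its segment in group $g$.

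**Lemma 2** *If $u$ is supported on a staircase $X$ with $|X|\le r\le L$, then $\|u\|\le\kappa^2\|(Mu)_{\le r}\|$. In particular, $\|M^{-1}\|\le\kappa^2$.*

**Proof.** For $i\in X$, Lemma 1 and (4) give $|u_i|=|\Lambda_u(P_{X,i})|\le L\kappa\|(Mu)_{\le r}\|$. Now use $L^{3/2}\le\kappa$. ■

In the next lemma, each known position costs one equation and each unknown position costs two.

**Lemma 3** *There is a polynomial-time algorithm that takes $0\le r\le L$, a staircase $E$ with $|E|\le r$, a vector $y\in\mathbb Q^r$ and a rational $\tau>0$, and returns a staircase $X\supset E$ with the following property. If $u$ is supported on a staircase $Y\supset E$, and*
$$2|Y|-|E|\le r,\qquad\|y-(Mu)_{\le r}\|\le\tau,$$
*then $X\subset Y$ and $\|y-(Mu_X)_{\le r}\|\le\kappa^4\tau$.*

**Proof.** Define $\hat\Lambda$ on polynomials of degree less than $r$ by (4), with $y$ in place of $Mu$. Put $s=\lfloor(r-|E|)/2\rfloor$. For each $i\notin E$, let $\Omega=P_{E\cup\{i\},i}$. Decide by linear programming whether some $P$ of degree at most $s$ satisfies
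$$P(\xi_i)=1,\qquad|P|\le\kappa,\qquad|\hat\Lambda(\Omega PT_j)|\le L\kappa^2\tau\quad(0\le j<s).\tag{5}$$
The products here have degree at most $|E|+2s-1<r$. Mark $i$ if (5) is infeasible. Return the smallest staircase $X$ containing $E$ and all marked indices.

Let $u$ and $Y$ be as in the statement. Then $|\hat\Lambda(Q)-\Lambda_u(Q)|\le L|Q|\tau$ whenever $\deg Q<r$. The set $F=Y\setminus E$ is a union of at most $G$ intervals, and $|F|\le s$.

If $i\notin Y$, then $P=P_{F\cup\{i\},i}$ satisfies (5), because $\Omega P$ vanishes on $Y$ and $|\Omega P|\le\kappa^2$. Hence $X\subset Y$.

If $i\in F$ is unmarked, let $P$ satisfy (5). Then $|\Lambda_u(\Omega PT_j)|\le2L\kappa^2\tau$ for $j<s$. Since $\deg P_{F,i}<s$,
$$|u_i|=|\Lambda_u(\Omega PP_{F,i})|\le2L\kappa^3\tau.$$
Therefore $\|y-(Mu_X)_{\le r}\|\le\tau+2L^{3/2}\kappa^3\tau\le\kappa^4\tau$. ■

## 3 Main Results and Proofs

Theorem 2 will follow from a more general statement, in which one matrix serves all sparsity levels.

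**Theorem 3** *Let $n\ge3$, let $\varepsilon\in[\frac1{4n},1]$ be a rational number of bit length $O(\log n)$, and let $G$ be a power of two with $2\le G\le2n^2$. One can construct in polynomial time a rational $n\times n$ matrix $A$ with $\|A\|\le1$, and a number $K_1\ge n$ with*
$$\log K_1=O(G\varepsilon^{-1}\log^5n),$$
*such that the following holds. Suppose $\lfloor2(1+\varepsilon)k\rfloor\le m\le n$, and let $\Phi$ consist of the first $m$ rows of $A$. Then*
$$\|h\|\le K_1\|\Phi h\|\quad\text{for all $2k$-sparse }h.\tag{6}$$
*Moreover, a deterministic algorithm maps each $b\in\mathbb Q^m$ to a $k$-sparse vector $\Delta(b)$ such that*
$$\|x-\Delta(b)\|\le K_1\|\Phi x-b\|\quad\text{for all $k$-sparse }x\in\mathbb R^n.\tag{7}$$
*Its running time is a polynomial in the bit length of $b$ times*
$$n^{O\left(1+\log(\varepsilon^{-1}\log n)/\log G\right)}.\tag{8}$$

We begin with the construction. Let $d=\lceil\log n/\log G\rceil$, so that $n\le N\le2n^3$. Put
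$$\gamma=\frac{\varepsilon}{4d},\qquad\rho=\kappa^{-15},\qquad J=1+\lceil\gamma^{-1}\log N\rceil.$$
For each $L$, define
$$r_0=0,\qquad r_{j+1}=\min\{L,\lfloor(1+\gamma)(r_j+1)\rfloor\},$$
stopping when $L$ is reached. The indices in $(r_j,r_{j+1}]$ form *level* $j$. Before the last step we have $r_{j+1}+1\ge(1+\gamma)(r_j+1)$, so there are at most $\min\{J,L\}$ levels.

Let $D_L$ be the diagonal matrix equal to $\rho^j$ on level $j$. Set
$$B_0=(1),\qquad B_i=D_{G^i}M_{G^i}(I_G\otimes B_{i-1})\quad(1\le i<d).$$
The matrix $A$ is the upper left $n\times n$ corner of $M_N(I_G\otimes B_{d-1})$. All these matrices are computable in polynomial time and have norm at most $1$. By Lemma 2,
$$\|B_i^{-1}\|\le H^i,\qquad H:=\kappa^2\rho^{-J}\le\kappa^{17J}.\tag{9}$$

The decoder uses the fact that, for sparse $x$, the late coordinates of $B_ix$ can be predicted more accurately than they are observed.

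**Definition 2** *An $\alpha$-predictor for an $\ell\times\ell$ matrix $B$ is an algorithm that takes $v\in\mathbb Q^\ell$ and a rational $\delta>0$, and returns an integer $e\in[0,\ell]$ and a vector $w\in\mathbb Q^\ell$. For every $x\in\mathbb R^\ell$ with $\|Bx-v\|\le\delta$, the output must satisfy*
$$e\le p,\qquad\|(Bx-w)_{>(p+e)/2}\|\le\kappa^{-7}\delta,\qquad\text{where }p=\lfloor\alpha\|x\|_0\rfloor.\tag{10}$$

Thus the first $e$ coordinates are declared erased, and at most $(p-e)/2$ further ones may be wrong. In the count of Lemma 3, their total cost is at most $p$. The output $(e,w)=(0,0)$ is a $2$-predictor for $B_0$.

In the next two lemmas, $B$ is an $\ell\times\ell$ matrix with an $\alpha$-predictor, $L=G\ell$ and $M=M_L$. For $x=(x_1,\dots,x_G)$ with $x_g\in\mathbb R^\ell$, we write
$$z=(Bx_1,\dots,Bx_G),\qquad p_g=\lfloor\alpha\|x_g\|_0\rfloor,\qquad p=\sum_gp_g.$$

**Lemma 4** *There is an algorithm $\mathrm{Refine}(r,y,\delta,R_0)$, defined for $0\le r\le L$, $y\in\mathbb Q^r$ and rational $\delta,R_0>0$, that returns an integer $\lambda\in[0,r+1]$ and a vector $\hat z$ with the following property. For every $x$ such that $\|z\|\le R_0$ and $\|y-(Mz)_{\le r}\|\le\delta$, we have $\lambda\le p$, and*
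$$p+\lambda\le2r+1\quad\Longrightarrow\quad\|\hat z-z\|\le\kappa^7\delta.\tag{11}$$
*In particular, $\|\hat z-z\|\le\kappa^7\delta$ whenever $p\le r$.*

**Proof.** Start with $\hat z=0$, $\lambda=0$ and $R=R_0$. To *abort* means to return $\lambda=r+1$ and $\hat z=0$. While $R\ge\kappa^7\delta$, perform the following round.

1. For each group $g$, run the predictor on $(\hat z_g,R)$ to get $(e_g,w_g)$. Let $w=(w_1,\dots,w_G)$, and let $E$ be the staircase with $E_g=e_g$. Abort if $|E|>r$.
2. Apply Lemma 3 to $E$, $y'=y-(Mw)_{\le r}$ and $\tau=2G\kappa^{-7}R$, obtaining $X$. Put $c=2|X|-|E|$, and abort if $c>r$.
3. Find the vector $u$ supported on $X$ that minimizes $\|y'-(Mu)_{\le r}\|$. Abort if the minimum exceeds $\kappa^4\tau$.
4. Let $\hat z$ be $w+u$ with its entries rounded to multiples of $R/(4N)$. Abort if $\|\hat z\|>2R_0$. Otherwise replace $\lambda$ by $\max\{\lambda,c\}$ and $R$ by $R/2$.

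When the loop ends, return $(\lambda,\hat z)$.

Fix $x$ as in the statement. Call a state *good* if $\|\hat z-z\|\le R$. The initial state is good. Consider a round that starts in a good state. By (10), $e_g\le p_g$ for every $g$. So the staircase $Y$ defined by
$$Y_g=\min\{\ell,\lfloor(p_g+e_g)/2\rfloor\}$$
contains $E$ and satisfies $2|Y|-|E|\le p$. Write $z-w=u^*+f$, where $u^*=(z-w)_Y$. Then (10) gives $\|f\|\le\sqrt G\kappa^{-7}R$. Consequently,
$$\|y'-(Mu^*)_{\le r}\|\le\delta+\|f\|\le\tau.$$
We draw two conclusions about this round.

(a) *If $p\le r$, then steps 1–3 do not abort, and $c\le p$.* Indeed, $|E|\le p\le r$. Lemma 3 gives $X\subset Y$, hence $c\le p$. It also gives the bound tested in step 3.

(b) *If steps 1–3 do not abort and $p+c\le2r+1$, then step 4 does not abort, and the next state is good.* Since $E_g\le\min\{p_g,X_g\}$, we have
$$\max\{X_g,Y_g\}\le\tfrac12(p_g+2X_g-E_g).$$
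Summing over $g$ gives $|X\cup Y|\le(p+c)/2$, so $|X\cup Y|\le r$. Lemma 2 then yields
$$\|w+u-z\|\le\|u-u^*\|+\|f\|\le\kappa^2(\kappa^4+1)\tau+\|f\|\le5GR/\kappa\le R/4.$$
Rounding adds at most $R/4$. So the new $\hat z$ is within $R/2$ of $z$ and has norm at most $2R_0$.

If $p\le r$, then (a) and (b) show inductively that the algorithm never aborts and that $\lambda\le p$. If $p>r$, then $\lambda\le r+1\le p$.

Finally, suppose that the returned value satisfies $p+\lambda\le2r+1$. An abort would force $p\ge r+1=\lambda$, so none occurred. Every round therefore has $c\le\lambda$, and (b) shows that all states are good. At the end $R<\kappa^7\delta$, which proves (11). ■

The next lemma closes the recursion. The accuracy factor $\kappa^{-7}$ in (10) does not deteriorate, and so the same $\rho$ can be used at every depth.

**Lemma 5** *The matrix $B'=D_LM(I_G\otimes B)$ has a $(1+2\gamma)\alpha$-predictor.*

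**Proof.** Given $(v,\delta)$, let $R_0$ be the least integer power of two that is at least $H(\|v\|_1+\delta)$. For each level $j$, compute
$$(\lambda_j,\hat z^{(j)})=\mathrm{Refine}\big(r_j,\ (D_L^{-1}v)_{\le r_j},\ \rho^{1-j}\delta,\ R_0\big).$$
Return $e=\max_j\lambda_j$, which is at most $L$, and the vector $w$ that agrees with $\rho^jM\hat z^{(j)}$ on level $j$.

Suppose $\|B'x-v\|\le\delta$. Then $\|z\|\le H\|B'x\|\le R_0$. The first $r_j$ diagonal entries of $D_L$ are at least $\rho^{j-1}$. Hence every call satisfies the hypotheses of Lemma 4. With $t=\|x\|_0$ and $p'=\lfloor(1+2\gamma)\alpha t\rfloor$, we get $e\le p\le p'$.

Let $i>(p'+e)/2$ be an index in level $j$. Since $e\le p\le\alpha t$,
$$2(1+\gamma)(r_j+1)\ge2i\ge p'+e+1>(1+2\gamma)p+e\ge(1+\gamma)(p+e).$$
Thus $p+\lambda_j\le2r_j+1$. By (11), the error of $w$ on all of level $j$ is at most
$$\rho^j\cdot\kappa^7\rho^{1-j}\delta=\kappa^{-8}\delta.$$
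There are at most $L\le\kappa^2$ levels. Hence $\|(B'x-w)_{>(p'+e)/2}\|\le\kappa^{-7}\delta$. ■

By induction, $B_{d-1}$ has an $\alpha$-predictor with
$$\alpha=2(1+2\gamma)^{d-1}\le2\exp(\varepsilon/2)\le2(1+\varepsilon).$$
Put $K_0=\kappa^{17Jd}$. Since $J=O(\varepsilon^{-1}\log^2n)$, $d=O(\log n)$ and $\log\kappa=O(G\log^2n)$, we have
$$\log K_0=O(G\varepsilon^{-1}\log^5n).$$

**Lemma 6** *Let $k,m,\Phi$ be as in Theorem 3. Given $y\in\mathbb Q^m$ and rational $\delta,R_0>0$, one can compute a vector $v$ such that $\|v-x\|\le K_0\delta$ for every $k$-sparse $x$ with $\|x\|\le R_0$ and $\|\Phi x-y\|\le\delta$.*

*If $\delta$ and $R_0$ are integer powers of two and $R_0/\delta=4NK_0$, the running time is (8) times a polynomial in the input length. This bound holds whether or not such an $x$ exists.*

**Proof.** Run $\mathrm{Refine}(m,y,\delta,R_0)$ with $B=B_{d-1}$. Let $v$ be the first $n$ entries of $(I_G\otimes B_{d-1}^{-1})\hat z$. If $x$ is as stated and is padded with zeros to length $N$, then $p\le\lfloor2(1+\varepsilon)k\rfloor\le m$. Lemma 4 and (9) give
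$$\|v-x\|\le H^{d-1}\kappa^7\delta\le K_0\delta.$$

For the running time, consider any call of Refine, with parameters $\delta$ and $R_0$. It has at most $\max\{0,\log(R_0/\delta)\}$ rounds. By step 4, the vectors it passes to predictors have norm at most $2R_0$. The calls it generates at the next depth therefore have parameters
$$R_0'\le6NHR_0,\qquad\delta'\ge\rho\delta.$$
So $\log(R_0/\delta)$ increases by $O(J\log\kappa)$ per depth, and remains $O(\log K_0)$ throughout the recursion.

Each call thus generates $O(GJ\log K_0)$ calls at the next depth. This quantity is bounded by a fixed power of $G\varepsilon^{-1}\log n$. Its $d$-th power, and hence the total number of calls, is bounded by (8).

Each round uses polynomially many linear programs and rational matrix operations. All radii are powers of two with exponents of polynomial size. The iterates $\hat z$ are bounded and rounded to the grids of step 4. Hence all numbers have polynomial bit length. ■

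**Proof of Theorem 3.** Write a $2k$-sparse $h$ as $x-x'$, with $x$ and $x'$ both $k$-sparse. Apply Lemma 6 with a rational $\delta>\|\Phi h\|/2$ and a rational $y$ sufficiently close to $\Phi(x+x')/2$. Both $x$ and $x'$ lie within $K_0\delta$ of the output. Letting $\delta$ decrease gives
$$\|h\|\le K_0\|\Phi h\|.\tag{12}$$
We take $K_1=11NK_0^2$, so (6) follows.

Next suppose that we are given a power of two $\delta$ with $\|\Phi x-b\|\le\delta$ for some $k$-sparse $x$. Start with $\hat x=0$, and let $R$ be the least power of two that is at least $K_0(\|b\|_1+\delta)$. We maintain the invariant
$$\operatorname{supp}\hat x\subset\operatorname{supp}x,\qquad\|x-\hat x\|\le R.$$
It holds initially by (12). While $R>4NK_0\delta$, do the following.

* Apply Lemma 6 to $b-\Phi\hat x$, with noise bound $R/(4NK_0)$ and radius $R$. Since $x-\hat x$ is $k$-sparse, the output $v$ is within $R/(4N)$ of it.
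* Set to zero the entries of $v$ of modulus at most $R/(4N)$. Add the result to $\hat x$, and halve $R$.

The retained entries lie in $\operatorname{supp}x$. Every entry of the new error is at most $R/(2N)$ in terms of the old $R$. So the invariant is preserved.

At the end, $\|\Phi\hat x-b\|\le5NK_0\delta$. Replace $\hat x$ by the least squares solution on its support, and call this the *candidate* for $\delta$. The procedure can be run for any power of two $\delta$. We discard the run if its support has more than $k$ elements.

It remains to remove the knowledge of $\delta$. Let
$$\mu=\min\{\|\Phi x-b\|:\|x\|_0\le k\}.$$
By Cramer's rule, we can compute an integer $U$, polynomial in $n$ and the bit length of $b$, with two properties: $\|b\|\le2^U$, and every nonzero least squares residual on at most $k$ columns has norm at least $2^{-U}$. Compute the candidates for all powers of two $\delta$ between $2^{-U}/(8NK_0)$ and $2^U$. Let $\Delta(b)$ be one with the smallest residual.

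If $\mu>0$, some $\delta$ lies in $[\mu,2\mu]$. If $\mu=0$, the smallest $\delta$ gives a residual below $2^{-U}$, hence zero. In both cases
$$\|\Phi\Delta(b)-b\|\le10NK_0\mu.$$
For any $k$-sparse $x$, (12) now gives
$$\|x-\Delta(b)\|\le K_0(10NK_0+1)\|\Phi x-b\|,$$
which implies (7). Lemma 6 was used polynomially many times, always with ratio $4NK_0$. This proves the time bound. ■

**Proof of Theorem 2.** Put
$$r=m-2k,\qquad j=\lfloor r/4\rfloor,\qquad k'=k+j,\qquad\varepsilon=\frac1{4\Gamma}.$$
Then $2k'\le m$ and
$$2(1+\varepsilon)k'\le2k+\frac r2+\frac{r+1}4<m+1.$$
Let $G$ be the least power of two that is at least $\max\{2,(\Gamma\log n)^\eta\}$. Since $\Gamma\le n$, Theorem 3 applies with sparsity $k'$. Take its $\Phi$ and $\Delta$, and put $K=2K_1$. Then $\log K=O(\Gamma^{1+\eta}\log^6n)$, and (8) is $n^{O(1/\eta)}$.

Let $x'$ keep the $k'$ largest entries of $x$. By (7),
$$\|x'-\Delta(b)\|\le K_1\big(\sigma_{k'}(x)_2+\|\Phi x-b\|\big).\tag{13}$$
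The triangle inequality gives assertion 1.

For assertion 2, write $\sigma=\sigma_k(x)_q$. Every entry of $x-x'$ has modulus at most $(j+1)^{-1/q}\sigma$. Hence
$$\sigma_{k'}(x)_2\le(j+1)^{1/2-1/q}\sigma.$$
The vector $x'-\Delta(b)$ is $2k'$-sparse. Hölder's inequality and (13) give
$$\|x-\Delta(b)\|_q^q\le\sigma^q+K^q\Big(\frac{2k'}{j+1}\Big)^{1-q/2}\sigma^q.$$
Here $K^q\le2$. Also $1\le2k'/(j+1)\le4\Gamma$, because $j+1\ge(r+1)/4$. This proves (3).

For assertion 3, let $h\ne0$ lie in the null space of $\Phi$, and let $a_1\ge\dots\ge a_n$ be the moduli of its entries. Applying (6) to its $2k'$ largest entries gives
$$a_1\le K_1\sqrt n\,a_{2k'+1}\le K^2a_{2k'+1}.$$
In particular, $a_{2k'+1}>0$. The assumption on $q$ yields
$$K^{2q}<2^{1/(2\Gamma)}\le1+\frac1{2\Gamma}\le1+\frac{2j+1}k.$$
Therefore
$$\sum_{i\le k}a_i^q<(k+2j+1)\,a_{2k'+1}^q\le\sum_{i>k}a_i^q.$$
This is the null space property of order $k$. It implies that every $k$-sparse solution is the unique minimizer of (2) [8, Lemma 2.2]. By (1), that solution equals $\Delta(b)$.

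For the converse, choose a nonzero null vector $h$ supported on at most $m+1$ coordinates. Let $S$ index its $k$ largest entries. The assumed estimate forces $\Delta(-\Phi h_S)=-h_S$. The vector $x=h-h_S$ has the same data, so
$$\|h\|_q^q\le C'\sigma_{2k}(h)_q^q\le C'\,\frac{m+1-2k}{m+1}\,\|h\|_q^q.$$
Thus $C'\ge\Gamma$. ■

## 4 Remarks

**Remark 4.1** Some growth of $K$ is unavoidable. Inequality (1) forces every column of $\Phi$ to have norm at least $1/K$, while the squared column norms sum to at most $m$. Hence $\log K\ge\frac12\log(n/m)$. When $\Gamma$ is bounded and $m\le n^{0.99}$, our bound on $\log K$ is therefore within a fixed power of the optimum.

We have not determined the correct power of $\log n$. Nor do we prove that $\log K$ must grow linearly in $\Gamma$ for every matrix. In that respect, our comparison is only with the Gaussian upper bound.

**Remark 4.2** The exponent $\eta$ is the price of polynomial time in our analysis. Taking $G=2$ in the proof of Theorem 2 gives $\log K=O(\Gamma\log^5n)$, which is within a factor $\log^4n$ of the Gaussian bound. The running time is then $n^{O(1+\log(\Gamma\log n))}$. We have not optimized the exponents, and we make no claim of practical efficiency.

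**Remark 4.3** The null space of $\Phi$ is a real linear code of length $n$ and dimension at least $n-m$. If a codeword is corrupted by a $k$-sparse vector $x$ and an arbitrary vector $f$, then its syndrome is $\Phi x+\Phi f$. So $\Delta$ corrects $k$ arbitrarily large errors, leaving an error of at most $(K+1)\|f\|$. This holds at every distance $m-2k\ge0$ from the Singleton bound.

**Remark 4.4** The results concern the matrices constructed here. They give no algorithm for (2) with an arbitrary matrix satisfying $\delta_{2k}<1$. For data without a $k$-sparse solution, $\Delta(b)$ satisfies (3) but need not minimize (2).
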